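# A Short Proof of the Logarithmic Regret Bound for Adaptive Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the routing problem of Liu and Zhao, in which link costs have unknown distributions and only the total cost of the chosen path is seen. Their main theorem bounds the regret of a policy with a deterministic exploration schedule by $O(md^3\log T)$ under light-tailed costs. Here $m$ is the number of links, $d$ the dimension of the path set, and $T$ the horizon. We give a short proof that uses no tail inequality. It compares the loss in each exploitation slot directly with one potential function whose mean never increases. The policy and the range of its parameters are unchanged, and the conclusion is sharper: the entire exploitation sequence costs less than twice the gap between the two smallest mean path costs. The same comparison gives their bounds for unknown parameters and for stochastic online linear optimization.

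## I. Introduction

A source sends one packet per time slot to a destination. Each link has a random cost, drawn afresh in every slot from a fixed but unknown distribution. The source picks a path, pays the sum of the costs along it, and learns only that sum. Liu and Zhao [1] gave a policy that learns to route well from this feedback. Our purpose is to simplify the proof of its performance guarantee.

### A. Online Learning with Dependent Arms

The paths can be viewed as the arms of a multi-armed bandit. Policies for unrelated arms have regret logarithmic in time but proportional to the number of arms [2], and a network may have exponentially many paths. The policy of [1] avoids this by exploring only $d$ basis paths on a fixed schedule. In all other slots it exploits, taking the path with the least interpolated cost. Theorem 1 of [1] bounds its regret by $Amd^3\log T$.

The cost of exploration can be read off the schedule, so the content of the theorem is that exploitation is cheap. In this paper, we derive this from two facts about an explicit sum $\Phi(t)$ of $2d$ exponentials:

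$$\mathbb E[\Phi(t)]\le 2d,\qquad\qquad \text{gap of the path exploited at time } t\ \le\ c\,\Phi(t)/t^2 .$$

Here $c$ is the policy's lower bound on the smallest positive gap. The first fact is immediate from the light-tail assumption, and the second holds on every sample path. Exploitation begins only after time $d$, so summing over $t$ bounds its total regret by $2c$. By comparison, [1] obtains $O(d)$ expected errors, each of which may cost the largest gap.

### B. Applications

The same two facts give Theorem 2 of [1], in which the policy knows nothing about the cost distributions. They also give Theorem 4 of [1] on compact action sets, which is stated there without proof. The heavy-tailed result of [1] is a separate theorem and is not treated here.

### C. Related Work

The proof in [1] divides the exploitation sequence into periods and bounds their lengths by reference to [3]. It then introduces a time-varying confidence radius, applies a Chernoff–Hoeffding bound quoted from [3], and sums error probabilities over basis paths and periods.

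The simplest earlier argument we know is that of Vakili, Liu and Zhao [4, Theorem 1], written for independent arms. It dispenses with the periods and the varying radius. It still quotes the tail bound, defines an event on which all estimates are accurate, bounds the probability of its complement, and charges the largest gap there. It also discards the observations made during exploitation. The algorithm of [1] averages the past observations on a path without that restriction. The sample sizes are then random, and a tail bound for a fixed sample size does not directly apply. One remedy is a second union bound over the possible sample sizes, as in [5]. Another is a tail bound for random sample sizes, such as that of Combes and Proutiere for bounded variables [6, Lemma 4.3].

Our proof needs none of these layers. It never estimates the probability of an event, and it reads the same whether exploitation observations are kept or discarded.

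The ingredients are known. Each term of $\Phi$ is an exponential supermartingale, the classical device behind Chernoff-type bounds that goes back to Ville [7]. It has been used for random sample sizes in bandit problems in [8] and [6], and adding the terms plays the role of a union bound. Summing slot by slot follows [4]. Barycentric spanners are due to Awerbuch and Kleinberg [9], and we use them as in [1]. Our contribution is the shortcut of bounding the loss itself by the potential, together with the bound $2c$ that results.

For other algorithms with logarithmic regret under such feedback, see Chaudhuri and Tewari [10] and Zhu and Modiano [11]. The latter obtain a better dependence on dimension. These works assume bounded or sub-Gaussian noise and do not analyze the policy of [1].

## II. Problem Statement

Let $\mathcal P$ be the set of simple source–destination paths in a directed graph with $m$ links. We identify a path with its incidence vector in $\{0,1\}^m$ and write $d$ for the dimension of the span of $\mathcal P$. The link cost vectors $W(1),W(2),\ldots$ are i.i.d., and path $p$ costs $C_t(p)=W(t)\cdot p$ at time $t$. Different links have independent costs. This is implicit in [1], and Section III-B shows that it cannot simply be dropped.

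Let $\theta_p=\mathbb E[C_t(p)]$, and fix a path $p^*$ of least mean, which need not be unique. Write
$$\Delta_p=\theta_p-\theta_{p^*},\qquad \Delta_{\max}=\max_p\Delta_p,\qquad \Delta_{\min}=\min\{\Delta_p:\Delta_p>0\}.$$
We assume that some gap is positive, since otherwise every policy has zero regret.

A policy $\pi$ chooses $\pi(t)\in\mathcal P$ from its earlier observations and then sees $C_t(\pi(t))$. Since $W(t)$ is independent of this choice, the regret is
$$R^\pi(T)=\mathbb E\sum_{t=1}^T\big(C_t(\pi(t))-C_t(p^*)\big)=\sum_{t=1}^T\mathbb E\big[\Delta_{\pi(t)}\big].$$
Logarithms are natural.

## III. Analysis of the Adaptive Routing Algorithm

We first recall the algorithm and prove the main theorem. We then examine how its hypotheses are to be read.

### A. Light-Tailed Costs

**Definition 1.** A random variable $X$ is *light-tailed* if $M(u)=\mathbb E[e^{uX}]$ is finite in a neighborhood of $0$.

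Suppose that $X$ has mean zero, that $[-u_0,u_0]$ lies inside this neighborhood, and that $M''\le\zeta$ on $[-u_0,u_0]$. Taylor's theorem gives
$$M(u)\le 1+\zeta u^2/2\le e^{\zeta u^2/2},\qquad |u|\le u_0. \tag{1}$$
As in [1], fix $\zeta,u_0>0$ that serve for every centered link cost, and fix $a\in(0,1/(2\zeta)]$. Multiplying (1) over the links of a path gives
$$\mathbb E\big[e^{u(C_t(p)-\theta_p)}\big]\le e^{m\zeta u^2/2},\qquad |u|\le u_0. \tag{2}$$
The proof uses light tails and independence across links only through (2).

**Definition 2** ([9])**.** Paths $p_1,\dots,p_d$ form a *barycentric spanner* if each $p\in\mathcal P$ can be written as $p=\sum_i\alpha_i(p)\,p_i$ with all $|\alpha_i(p)|\le1$.

By Cramer's rule, any $d$ paths that maximize the absolute determinant within the span of $\mathcal P$ have this property.

> **The routing algorithm of [1]**
>
> The inputs are a barycentric spanner $p_1,\dots,p_d$ and a set of exploration slots containing slot $1$. Write $\mathcal A(t)$ for the exploration slots among $1,\dots,t$.
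>
> 1. In the exploration slots, use $p_1,\dots,p_d$ in cyclic order.
> 2. In any other slot $t$, let $\bar\theta_{p_i}(t)$ be the average cost observed on $p_i$ before $t$. Use a path that minimizes $\bar\theta_p(t)=\sum_i\alpha_i(p)\,\bar\theta_{p_i}(t)$, breaking ties by any rule based on the past.

The averages may use all observations of $p_i$ or only those from exploration slots. Everything below holds for both versions.

**Theorem 1** (cf. [1, Theorem 1])**.** *Let*
$$b>2m/a,\qquad 0<c<\Delta_{\min},\qquad w\ge\max\{b/(md\zeta u_0)^2,\ 4b/c^2\}.$$
*Let $\pi^*$ explore at time $t>1$ exactly when $|\mathcal A(t-1)|<d\lceil d^2w\log t\rceil$. Then, for every $T\ge2$,*
$$R^{\pi^*}(T)\le\lceil d^2w\log T\rceil\sum_{i=1}^d\Delta_{p_i}+2c. \tag{3}$$
*In particular, $R^{\pi^*}(T)\le Amd^3\log T$ with $A=\Delta_{\max}(5+w/m)$.*

*Proof.* The schedule keeps $|\mathcal A(T)|\le d\lceil d^2w\log T\rceil$, so exploration costs at most the first term of (3). We show that exploitation costs at most $2c$.

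Put $\delta=\sqrt{b/w}\,/d$ and $u=\delta/(m\zeta)$. The conditions on $w$ and $b$ give
$$u\le u_0,\qquad 2d\delta\le c,\qquad d^2w\,u\delta=b/(m\zeta)\ge4 .$$
Let $\tau_i(t)$ be the number of observations averaged in $\bar\theta_{p_i}(t)$. Let $\epsilon_i(t)=\bar\theta_{p_i}(t)-\theta_{p_i}$, taken to be $0$ before the first observation. Define
$$\Phi(t)=\sum_{i=1}^d\sum_{\pm}\exp\Big\{u\,\tau_i(t)\big(\pm\epsilon_i(t)-\delta/2\big)\Big\}.$$
Each of the $2d$ terms starts at $1$. It changes only when an observation of its path is recorded, and is then multiplied by $\exp\{\pm u(C_t(p_i)-\theta_{p_i})-u\delta/2\}$. Since $u\delta=m\zeta u^2$, inequality (2) says that this factor has mean at most $1$ given the past. Hence
$$\mathbb E[\Phi(t)]\le2d\qquad\text{for all }t. \tag{4}$$

Now let $t$ be an exploitation slot. Then $t-1\ge|\mathcal A(t-1)|\ge d\lceil d^2w\log t\rceil$, so $t>d$ and every $\tau_i(t)\ge d^2w\log t$. Suppose that the chosen path $p$ has gap $\Delta_p=\rho c$ with $\rho\ge1$. Since $\bar\theta_p(t)\le\bar\theta_{p^*}(t)$,
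$$2d\rho\delta\le\Delta_p\le\sum_{i=1}^d\big(\alpha_i(p^*)-\alpha_i(p)\big)\epsilon_i(t)\le2d\max_i|\epsilon_i(t)| .$$
Thus some $i$ has $|\epsilon_i(t)|-\delta/2\ge\rho\delta/2$. Keeping only the corresponding term of $\Phi$, we get
$$\Phi(t)\ge\exp\big(\tfrac12\rho\,u\delta\,d^2w\log t\big)\ge t^{2\rho}\ge e^{\rho-1}t^2\ge\rho\,t^2 .$$
In other words,
$$\Delta_p\le c\,\Phi(t)/t^2\qquad\text{whenever }\Delta_p\ge c. \tag{5}$$
Every gap is either $0$ or larger than $c$. By (4) and (5), exploitation therefore costs at most $2dc\sum_{t>d}t^{-2}\le2c$, which proves (3).

Finally, the right side of (3) is at most $\Delta_{\max}(d^3w\log T+d+2)$, and $d+2\le5md^3\log T$. ∎

To make the constant explicit, take $b=\beta m/a$ for any fixed $\beta>2$, and take the least admissible $w$. Then
$$A\le\Delta_{\max}\Big(5+\frac\beta a\max\Big\{\frac1{(\zeta u_0)^2},\frac4{c^2}\Big\}\Big),$$
in which $m$, $d$ and $T$ do not appear.

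The schedule above depends on $c$, $\zeta$ and $u_0$. A slightly denser schedule needs none of them.

**Theorem 2** (cf. [1, Theorem 2])**.** *Let $f$ be positive, increasing and unbounded. Let $\pi'$ explore at time $t>1$ exactly when $|\mathcal A(t-1)|<d\lceil f(t)\log t\rceil$. Then $R^{\pi'}(T)=O(df(T)\log T)$ as $T\to\infty$.*

*Proof.* For the analysis only, fix $b,c,w$ as in Theorem 1, and choose $t_0$ with $f(t_0)\ge d^2w$. Inequality (4) holds under any schedule. In an exploitation slot $t\ge t_0$ we again have $t>d$ and $\tau_i(t)\ge d^2w\log t$, so (5) holds. Hence
$$R^{\pi'}(T)\le\Delta_{\max}\big(d\lceil f(T)\log T\rceil+t_0\big)+2c,$$
where $t_0$ depends on $f$ and the instance but not on $T$. ∎

### B. The Hypotheses of the Theorem

The following remarks check that our formulation gives up nothing relative to [1]. They are not used in the proofs above.

*1) The constant $A$.* The proof in [1] treats $\Delta_{\max}$ and $w/m$ as constants when it converts $d\lceil d^2w\log T\rceil$ exploration slots into a regret of order $md^3\log T$. No proof can avoid this. If $T$ is one of the infinitely many exploitation slots, the first term of (3) has already been incurred, so (3) is exact to within $2c$. In particular, the regret grows with $w$.

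To see the role of $\Delta_{\max}$, take three disjoint paths with $1$, $2$ and $m-3\ge3$ links, each link having mean $1$. Then $d=3$ and $c<1$, so $w>8m/a$. At every exploitation slot $T$, the regret is at least $72a^{-1}m(m-4)\log T$, whereas $md^3=27m$.

*2) Dependent links.* Inequality (2) is asserted in [1] just before the algorithm is introduced, and our proof applies whenever it holds. For arbitrarily dependent links, the theorem is false.

Take two disjoint paths. One is a single link of constant cost $1$. The other has $k=m-1$ links, all with the same cost $Z_t\sim N(0,1)$, and is therefore optimal. Choose admissible parameters with $w=O(m)$, and let $n=\lceil4w\log T\rceil$. Suppose that all running averages of the first $n$ exploration costs of the long path exceed $1$. Then every exploitation slot up to $T$ uses the wrong path.

Any $n$ numbers with average above $1$ have a cyclic shift whose running averages all exceed $1$. So this event has probability at least
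$$n^{-1}\Pr(Z_1>\sqrt n/k)=T^{-2w/k^2-o(1)}.$$
For large $m$, the regret thus grows at least as a positive power of $T$.

*3) The constants $a,\zeta,u_0$.* In [1], these constants come from (1), but the theorem refers to them through the resulting bound
$$\Pr(|\bar X_s|\ge x)\le2e^{-ax^2s},\qquad s\ge1,\quad 0\le x\le\zeta u_0,$$
for averages of $s$ centered costs of a link. The bound $Amd^3\log T$ survives even if they are assumed to satisfy only this inequality.

Let $I$ be the convex conjugate of $\log M$. Cramér's theorem [12, Sec. 2.2] states that $s^{-1}\log\Pr(\bar X_s\ge x)\to-I(x)$ for $x\ge0$, and likewise for the lower tail. So $I(x)\ge ax^2$ for $|x|\le\zeta u_0$, and by convexity $I(x)\ge a\zeta u_0|x|$ elsewhere. Conjugating back gives $\log M(u)\le u^2/(4a)$ for $|u|\le a\zeta u_0$.

Now run the proof of Theorem 1 with $u=a\delta/m\le a\zeta u_0$. Inequality (4) holds because $mu^2/(4a)\le u\delta/2$. Also $d^2wu\delta\ge2$, and $t>d\ge2$ because there are at least two paths. Hence $\Phi(t)\ge t^\rho\ge\rho t$. Exploitation then costs at most $2dc\log T$, which increases $A$ by at most $2\Delta_{\max}$.

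## IV. Extension to Stochastic Online Linear Optimization

We now replace $\mathcal P$ by a compact set $\mathcal U$ spanning $\mathbb R^d$. Action $x$ costs $W(t)\cdot x$, where the vectors $W(t)$ are i.i.d. and may have dependent coordinates. A barycentric spanner exists by the same determinant argument. Assume that (1) holds for the centered cost of each of its $d$ actions, so that (2) holds for them with $m=1$.

Positive gaps may now be arbitrarily small. However, the derivations of (4) and (5) used neither the finiteness of $\mathcal P$ nor the condition $c<\Delta_{\min}$. Following [1], we restart the algorithm in epochs whose lengths $T_k\ge2$ form an increasing geometric progression.

**Theorem 3** (cf. [1, Theorem 4])**.** *Fix $b>2/a$. In epoch $k$, use the schedule of Theorem 1 with*
$$c_k=(\log T_k/T_k)^{1/3},\qquad w_k=\max\{b/(d\zeta u_0)^2,\ 4b/c_k^2\}.$$
*Then the regret is $O(d^3T^{2/3}\log^{1/3}T)$. The implied constant depends only on $b$, $\zeta$, $u_0$, $\Delta_{\max}$ and the progression.*

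*Proof.* By (5), exploitation at time $t$ of epoch $k$ loses at most $c_k+c_k\Phi(t)/t^2$. By (4), the regret of the epoch is at most
$$\Delta_{\max}\,d\lceil d^2w_k\log T_k\rceil+c_kT_k+2c_k=O\big(d^3T_k^{2/3}\log^{1/3}T_k\big).$$
Every epoch begun by time $T$ has length $O(T)$. Summing the geometric series gives the claim. ∎

The same proof applies if each $w_k$ is enlarged by a bounded factor.

## V. Conclusion

We have proved the main theorem of Liu and Zhao from one bound on a mean and one deterministic inequality. The argument allows observations from exploitation slots to be reused, and it shows that the regret exceeds the scheduled cost of exploration by at most $2c$. Any substantial improvement of this policy must therefore come from cheaper exploration.
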